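\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptionG}{Assumption G}
\newtheorem*{assumptionL}{Assumption L}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{abstract}
A sandbox for an unverified controller is often designed on a finite abstraction and then run on the physical system. The standard bounds on the resulting error are additive and grow with the time horizon, so they say little about small risks over long missions. In this paper, we prove a multiplicative bound that depends on neither the horizon nor the risk. Consider a time-invariant system in $\R^d$ with additive, nondegenerate Gaussian noise. Suppose that, in units of the noise, its safe set and its one-step means lie in a cube of side $R$, and that the abstraction gets each mean right to within $\eta\le c_d/R$. Then, for every control strategy, the true probability of leaving the safe set equals the expected risk that the abstraction books along the real trajectory, up to a factor $\exp(O_d(\eta R^d))$, with an extra $\log R$ in the exponent if $d=1$. No stability is assumed, and the dependence on $R$ is optimal up to logarithmic factors. A similar bound holds for log-Lipschitz transition kernels. One abstraction therefore serves all horizons, and all tolerances that exceed the optimal risk by the square of this factor. It yields a supervisor that is safe on the real system and seldom interrupts controllers whose risk is well below the tolerance. Verifying a controller on the same abstraction gives no such guarantee.
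\end{abstract}

\title[Sandboxing with Horizon-Free Relative Error]{Sandboxing Controllers on Finite Abstractions with Horizon-Free Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Cyber-physical systems are increasingly driven by controllers that nobody can verify. For systems subject to noise, Zhong, Zamani and Caccamo \cite{ZZC19} proposed to confine such controllers with the \emph{Safe-visor} architecture. A Safety Advisor supplies the safest input, and a Supervisor decides at each step whether the unverified input may be used instead. The aim is to keep the probability of leaving a safe set within $H$ steps below a tolerance $\rho$.

Both components are computed on a finite Markov decision process (MDP) obtained by gridding, and the guarantee in \cite{ZZC19} is stated for this MDP. The usual way to carry a guarantee over to the real system is to add up the one-step errors of the abstraction. This requires a one-step error of order $\rho/H$. The traffic study of \cite{ZZC19} has $H=8186$ and $\rho=5\times10^{-4}$. Its $20000$ cells give a one-step total variation error of about $8.5\times10^{-5}$, hence a total of about $0.7$. Yet the simulated risk stays below $\rho$. Must the grid really be refined as missions become longer and tolerances smaller?

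In this paper, we show that it need not be, for time-invariant systems with a bounded safe set and sufficiently regular noise. Each applied input is charged the amount by which it raises the risk predicted by the abstraction. We call the initial predicted risk plus the expected total charge the \emph{booked risk}. Our main result, Theorem~\ref{thm:main}, states that for every horizon and every control strategy,
\[
e^{-\Gamma}\cdot\text{booked risk}\ \le\ \text{true risk}\ \le\ e^{\Gamma}\cdot\text{booked risk}.
\]
Suppose that the noise is additive, Gaussian and nondegenerate, and take its standard deviation as the unit of length. If the safe set and the one-step means lie in a cube of side $R$, and the means are abstracted with error $\eta\le c_d/R$, then $\Gamma=O_d(\eta R^d)$ for $d\ge2$ and $\Gamma=O(\eta R\log R)$ for $d=1$. Missions with small risk can last $e^{\Theta(R^2)}$ steps in such a cube, so a factor that can be exponential in $R$ is replaced by a polynomial one. For log-Lipschitz kernels, $\Gamma$ is proportional to the grid size.

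The upper bound makes a Supervisor that caps the total charge safe on the real system. The lower bound shows that it rarely interrupts a controller whose true risk is far below $\rho$. Together they also show that the abstraction gives the optimal risk with a relative error that is uniform in the horizon. We complement this with two examples. The first, with piecewise constant dynamics, shows that $R^d$ is the right order up to logarithms. In the second, $\Gamma$ is arbitrarily small, yet a controller with risk at most $\rho$ on the abstraction fails on the real system with probability at least $1-\rho$. Thus an abstraction can be good enough for sandboxing at every horizon without being good enough for verification.

\subsection*{Related Work}
Safe-visor descends from the Simplex architecture \cite{Sha01} and is related to shielding \cite{ABE18}. Its later version \cite{ZLC21} accounts for discretization through an approximate probabilistic relation, which may be lost with some probability at each step. Heck et al.\ \cite{HMA26} study probabilistic shields for an exactly known MDP, and show that in general no safe shield admits all safe policies. Shields for uncertain MDPs are made sound with robust value functions in \cite{HBA26}. Our charges are the advantages of the performance difference identity \cite{KL02}. Advantages are used to trigger interventions in \cite{WBC21}, and a weighted sum of them is tracked in \cite{HMA26}. We claim no novelty for such accounting on an exact model.

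Error bounds for grid abstractions \cite{AKLP10,SA13,TMKA13} are additive and linear in $H$, and this form remains in use \cite{SMZ26}. For arbitrary models that are close in total variation, the accumulation is unavoidable \cite{BA17,LP24}. For Gaussian noise, Pinsker's inequality gives an additive error of order $\eta\sqrt H$. The infinite-horizon bounds of \cite{TA14} replace $H$ by a bound on the expected exit time, which is at least of order $H$ when the risk is small. Convergence of uncertain MDP abstractions is studied in \cite{GL26}. Other approaches assume incremental stability and shrink the safe set; see the survey \cite{LSAZ22}.

The closest results are relative perturbation bounds for finite models. They exist for stationary distributions \cite{OC93}, discounted games \cite{Sol03} and finite horizons \cite{LWY21,ZJD22}. In particular, Zhang, Ji and Du \cite{ZJD22} show that changing the transition probabilities of an $S$-state MDP by factors $e^{\pm\epsilon}$ changes the value of a stationary policy by a factor of at most $e^{4S\epsilon}$. This does not answer our question. On a grid of size $\delta$, the product $S\epsilon$ is of order $\delta^{1-d}$ and does not tend to zero. Moreover, an unverified controller is not stationary, and the real system is not Markov on the cells. In our bound, the number of cells is replaced by a quantity that depends only on the system. The proof uses level crossings in the spirit of Tanaka's formula, exponential weights on ranks as in \cite{HT13}, and a variant of expectiles \cite{NP87}. We know of no earlier polynomial bound on the relative error of grid abstractions that is uniform in the horizon.

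Section~\ref{sec:problem} introduces the model and the problem. Section~\ref{sec:design} presents the Safety Advisor, the Supervisor and their guarantees. Section~\ref{sec:case} analyzes the two examples, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
We write $Pg$ for the integral of a function $g$ against a measure $P$, and $v^{\pm}=\max\{\pm v,0\}$. The Euclidean norm is $|\cdot|$, and $\vol$ is Lebesgue measure. All sets, maps and kernels are Borel. The constants $c_d$ and $C_d$ are positive and depend only on the dimension $d$.

\subsection{Model Description and Problem Formulation}
The plant is a controlled discrete-time Markov process with state space $\R^d$, input set $U\subseteq\R^m$ and time-invariant kernel $T(\cdot\,|\,x,u)$. We are given a bounded safe set $\A\subset\R^d$, an initial state $x_0\in\A$ and a horizon $H$. The state is frozen once it leaves $\A$.

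\begin{definition}[Strategy]
A strategy $\pi$ is a process $(x(t),u(t))_{t\ge0}$ with $x(0)=x_0$, adapted to a filtration $(\mathcal F_t)$, such that $x(t+1)$ has conditional law $T(\cdot\,|\,x(t),u(t))$ given $\mathcal F_t$ whenever $x(t)\in\A$.
\end{definition}

Inputs may therefore depend on the exact state, on the whole past and on private randomness. Any unverified controller, with or without a Supervisor, defines a strategy.

\begin{definition}[Risk]
The risk of $\pi$ is $p_H^\pi=\mathbb P\{x(H)\notin\A\}$, the probability of leaving $\A$ within $H$ steps. The optimal risk is $p_H^*=\inf_\pi p_H^\pi$.
\end{definition}

We seek a Safe-visor, computed on a finite abstraction, that keeps the risk below $\rho$ for every unverified controller and seldom interferes with controllers of low risk. The resolution of the abstraction should depend on neither $H$ nor $\rho$.

\section{Design of Safe-visor}\label{sec:design}

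\subsection{Safety Advisor}
Partition $\A$ and $U$ into finitely many cells, and choose a representative point in each cell. Let $\tilde x$ and $\tilde u$ denote the representatives of $x$ and $u$. Each pair $(\tilde x,\tilde u)$ is assigned a nominal law $\hat T(\cdot\,|\,\tilde x,\tilde u)$ on $\R^d$. The standard choice is $T(\cdot\,|\,\tilde x,\tilde u)$. The masses that these laws give to the cells and to $\A^c$ define a finite MDP, in which $\A^c$ is a sink state $\phi$.

We regard the value functions of this MDP \cite{APLS08,TMKA13} as functions on $\R^d$. Put $V_n=1$ on $\A^c$ for all $n$, put $V_0=0$ on $\A$, and for $x\in\A$ and $n\ge1$ let
\begin{equation}\label{eq:dp}
Q_n(x,u)=\int V_{n-1}(y)\,\hat T(dy\,|\,\tilde x,\tilde u),\qquad V_n(x)=\min_{\tilde u}Q_n(x,\tilde u).
\end{equation}
These functions are constant on cells. Since $V_1\ge V_0$ and the recursion preserves order,
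\begin{equation}\label{eq:mono}
V_0\le V_1\le V_2\le\cdots.
\end{equation}
At time $t$, the Safety Advisor offers an input $\tilde u$ that minimizes $Q_{H-t}(x(t),\cdot)$.

\begin{definition}[Booked risk]
The charge at time $t$ is
\[
a_t=Q_{H-t}(x(t),u(t))-V_{H-t}(x(t))\ge0
\]
if $x(t)\in\A$, and $a_t=0$ otherwise. The booked risk of a strategy $\pi$ is
\[
\lambda_H^\pi=V_H(x_0)+\E\sum_{t=0}^{H-1}a_t .
\]
\end{definition}

The tables come from the abstraction, but the expectation is over trajectories of the real plant. We work under either of two assumptions.

\begin{assumptionG}
The plant is $x(t+1)=f(x(t),u(t))+w(t)$, where the $w(t)$ are independent with law $\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The sets $\A$ and $f(\A\times U)$ lie in a cube of side $R\sigma$, with $R\ge3$. The nominal laws are $\mathcal N(\hat f(\tilde x,\tilde u),\sigma^2I)$, and
\[
|f(x,u)-\hat f(\tilde x,\tilde u)|\le\eta\sigma\qquad\text{on }\A\times U.
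\]
\end{assumptionG}

Any positive definite covariance reduces to this case by a linear change of coordinates. The map $f$ need not be continuous, and $\eta$ may include identification error as well as discretization error. We set
\[
\Lambda=R^d\quad\text{if }d\ge2,\qquad \Lambda=R\log R\quad\text{if }d=1.
\]

\begin{assumptionL}
For all $\xi,\xi'\in\A\times U$, we have $T(E\,|\,\xi)\le e^{L|\xi-\xi'|}\,T(E\,|\,\xi')$ for every $E\subseteq\A$ and for $E=\A^c$. The set $\A\times U$ is covered by $M$ balls of radius $1/L$ centered in it. The nominal laws are the standard ones, and $|(x,u)-(\tilde x,\tilde u)|\le\delta$ on $\A\times U$.
\end{assumptionL}

This covers non-Gaussian and state-dependent noise. For bounded $U$, suitable $L$ and $M$ exist whenever the transition density on $\A$ and the exit probability are uniformly Lipschitz in $(x,u)$ and bounded away from zero.

\begin{theorem}\label{thm:main}
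There are constants $c_d$ and $C_d$ with the following property. Suppose that either
\begin{enumerate}
\item[(G)] Assumption G holds, $\eta R\le c_d$ and $\Gamma=C_d\,\eta\Lambda$; or
\item[(L)] Assumption L holds, $L\delta\le1/60$ and $\Gamma=60\,ML\delta$.
\end{enumerate}
Then for every horizon $H$, every $x_0\in\A$ and every strategy $\pi$,
\begin{equation}\label{eq:main}
e^{-\Gamma}\lambda_H^\pi\ \le\ p_H^\pi\ \le\ e^{\Gamma}\lambda_H^\pi .
\end{equation}
\end{theorem}

The proof is in the appendix. Its idea is that the model error in one step matters only to the extent that the value fluctuates in that step. A fluctuation forces the value to jump across one of finitely many levels, whose number is set by the noise and not by the grid. By \eqref{eq:mono}, each level moves in only one direction over time. This limits the total size of the jumps across it to a multiple of the risk, however long the mission is.

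\begin{corollary}\label{cor:advisor}
Under the hypotheses of Theorem~\ref{thm:main}, for all $H$ and $x_0\in\A$,
\[
e^{-\Gamma}V_H(x_0)\le p_H^*\le e^{\Gamma}V_H(x_0),
\]
and the Safety Advisor alone has risk at most $e^{2\Gamma}p_H^*$ on the plant.
\end{corollary}

\begin{proof}
Every strategy has $\lambda_H^\pi\ge V_H(x_0)$, with equality for the Safety Advisor. Now apply \eqref{eq:main}.
\end{proof}

For instance, let $f$ in Assumption G be $L_f$-Lipschitz, let $U$ be bounded, and take $\hat f=f$. Cells of diameter of order $\epsilon\sigma/(L_f\Lambda)$ then give relative error $\epsilon\in(0,1]$ for all horizons and initial states at once, however small the risk is.

\subsection{Supervisor}
The History-based Supervisor of \cite[Definition 3.3]{ZZC19} multiplies $1-Q_{H-t}(x(t),u)$ by the one-step survival probabilities along the past path, and tests whether the product is at least $1-\rho$. We cannot use this test. Contrary to \cite[Theorem 3.4]{ZZC19}, it does not guarantee risk at most $\rho$, even for an exact model.

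\begin{example}
Take safe states $s_0,\dots,s_3$, with $s_3$ absorbing, and inputs $0$ and $1$. Input $0$ leads from $s_0$ and from $s_1$ to $s_3$. Input $1$ leads from $s_0$ to $\phi$ with probability $\rho/2$ and otherwise to $s_1$. From $s_1$, it leads to $s_1$ or $s_2$ with equal probability. From $s_2$, both inputs lead to $\phi$ with probability $\rho$ and otherwise to $s_3$. All safe states have optimal risk at most $\rho$. Starting from $s_0$, the constant input $1$ always passes the test at $s_0$ and $s_1$, since $(1-\rho/2)^2\ge1-\rho$. For $H=4$ its risk is $\rho/2+\frac34\rho(1-\rho/2)$, which exceeds $\rho$ if $0<\rho<2/3$.
\end{example}

The test forgets a gamble that turned out well, and so lets the controller repeat it. The following rule does not.

\begin{definition}[Budget-based Supervisor]\label{def:sup}
Fix a budget $b\ge0$. At time $t$, accept the unverified input if its charge, added to $a_0+\dots+a_{t-1}$, is at most $b$. Otherwise apply the advisory input.
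\end{definition}

\begin{theorem}\label{thm:sup}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $b=e^{-\Gamma}\rho-V_H(x_0)$.
\begin{enumerate}
\item If $\rho\ge e^{2\Gamma}p_H^*$, then $b\ge0$.
\item If $b\ge0$, every unverified controller has risk at most $\rho$ on the plant under the Budget-based Supervisor.
\item Let $b>0$. If a controller has risk $p$ on the plant when all its inputs are accepted, then the probability that the Supervisor ever rejects one of them is at most $e^{2\Gamma}p/\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Corollary~\ref{cor:advisor}. Advisory inputs have zero charge, so $\sum_ta_t\le b$ on every supervised path. Hence $\lambda_H^\pi\le e^{-\Gamma}\rho$, and \eqref{eq:main} gives (2).

For (3), we may assume $e^{2\Gamma}p\le\rho$. Couple the supervised and unsupervised runs so that they agree until the first rejection. A rejection occurs exactly when the total charge of the unsupervised run exceeds $b$. By Markov's inequality and the lower bound in \eqref{eq:main}, this has probability at most
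\[
\frac{e^{\Gamma}p-V_H(x_0)}{e^{-\Gamma}\rho-V_H(x_0)}\le\frac{e^{2\Gamma}p}{\rho}.\qedhere
\]
\end{proof}

At run time, the Supervisor stores one number besides the clock and evaluates one sum over the cells per step.

The constant $C_d$ from our proof is computable but large. The following variant does not need its value. Under Assumption G, replace the integral in \eqref{eq:dp} by its maximum over all Gaussian laws with covariance $\sigma^2I$ and mean within $\eta\sigma$ of $\hat f(\tilde x,\tilde u)$. Let $\bar V_n$ and $\bar\lambda_H^\pi$ be the resulting value functions and booked risk.

\begin{corollary}\label{cor:robust}
Under Assumption G, every strategy satisfies $p_H^\pi\le\bar\lambda_H^\pi$. If $2\eta R\le c_d$, then also $\bar\lambda_H^\pi\le e^{2C_d\eta\Lambda}p_H^\pi$.
\end{corollary}

This is also proved in the appendix. With these tables, the budget $\rho-\bar V_H(x_0)$ is safe whenever it is nonnegative, and the second inequality bounds the conservatism uniformly in $H$.

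\section{Case Study}\label{sec:case}
We now study two families of plants analytically. Both satisfy Assumption G with $\sigma=1$.

\subsection{A Random Walk Filling the Cube}
The first family shows that $\Lambda$ cannot be reduced by more than a logarithmic factor under Assumption G. It has a single input, so its booked risk is $V_H(x_0)$.

\begin{proposition}\label{prop:lower}
For every $d$ and all sufficiently large $R$, there is an integer $N=\Omega_d\big((R/\sqrt{\log R})^d\big)$ with the following property. For each $0<\eta\le1/N$, there are a single-input plant with piecewise constant $f$, an abstraction satisfying Assumption G, a horizon $H$ and a state $x_0$ such that
\[
p_H^*\ge(1+\eta N/16)\,V_H(x_0).
\]
\end{proposition}

\begin{proof}
Let $s=3\sqrt{d\log R}$. Pack $N+1$ disjoint cubes of side $2s$ into $[0,R]^d$, with $N$ even and of the stated order. Call them sites $0,\dots,N$, with centers $z_0,\dots,z_N$. The safe set is the union of sites $0,\dots,N-1$. Split each safe site into a left and a right cell by the first coordinate. For $1\le i<N$, give the left cell of site $i$ the label $i-1$ and the right cell the label $i+1$. Give both cells of site $0$ the label $0$. For $0\le h\le1/N$, put
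\[
f_h(x)=z_{\operatorname{label}(x)}+(h,0,\dots,0).
\]
Let $x_0$ have label $N/2$, let $H=100N^2+1$, and let $\psi(h)$ be the risk under $f_h$.

For large $R$, all noise coordinates up to time $H$ are smaller than $s-1$ in absolute value, except with probability $2dHe^{-(s-1)^2/2}\le0.01$. On this event, the labels follow a nearest-neighbor walk absorbed at $0$ and $N$, whose upward probability is the standard normal distribution function $\Phi(h)$. The plant then fails exactly when the walk reaches $N$ within $100N^2$ steps.

Before absorption, the square of the walk gains at least $1$ per step in expectation. The mean absorption time is therefore at most $N^2$, and absorption takes more than $100N^2$ steps with probability at most $0.01$. For $h=0$, the walk ends at $N$ with probability $1/2$. For $h=1/N$, we have $\Phi(h)\ge1/2+h/3$, and the gambler's ruin formula gives probability at least $1/(1+e^{-2/3})>0.66$. Thus
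\[
\psi(1/N)-\psi(0)\ge0.64-0.51\ge1/8.
\]
Divide $[0,1/N]$ into $\lceil1/(N\eta)\rceil\le2/(N\eta)$ equal intervals. One of them, $[h,h']$, has $\psi(h')-\psi(h)\ge\eta N/16$, and its length is at most $\eta$. Take $f=f_{h'}$ and $\hat f=f_h$. Since $f_h$ is constant on cells, $V_H(x_0)=\psi(h)\le1$, while $p_H^*=\psi(h')$.
\end{proof}

\subsection{A Controller That Detects the Abstraction}
One might hope to deduce Theorem~\ref{thm:sup} from a horizon-free comparison between the risks of a strategy on the abstraction and on the plant. The second family rules this out.

\begin{proposition}\label{prop:detect}
For all $\rho,\eta\in(0,1/2)$, there are a scalar plant and an abstraction satisfying Assumption G with $R=O\big(\sqrt{\log(1/(\eta\rho))}\big)$, a horizon, and a controller that reads only the cells, such that the controller has risk at most $\rho$ on the abstraction and at least $1-\rho$ on the plant.
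\end{proposition}

\begin{proof}
Let $n=\lceil18\eta^{-2}\log(2/\rho)\rceil$, $H=n+1$ and $R=4+4\sqrt{2\log(4H/\rho)}$. Take $\A=[-R/4,R/4]$, split at $0$ into two cells, with $x_0=0$ and $U=\{0,1\}$. Set
\[
f(x,u)=uR/2+\eta,\qquad \hat f(\tilde x,u)=uR/2.
\]
The controller applies $0$ at times $0,\dots,n-1$. At time $n$, it applies $1$ if the fraction of nonnegative states among $x(1),\dots,x(n)$ exceeds $1/2+\eta/6$, and $0$ otherwise.

Except with probability $\rho/2$, we have $|w(t)|<R/4-1$ for all $t<H$. On this event, both systems fail exactly when the input $1$ is applied. Under input $0$, the next state is nonnegative with probability $1/2$ for $\hat f$, and with probability $\Phi(\eta)\ge1/2+\eta/3$ for $f$. By Hoeffding's inequality, the controller's test misidentifies the system with probability at most $e^{-n\eta^2/18}\le\rho/2$.
\end{proof}

Consider the filter that lets the input $1$ through only when this controller would use it. On the abstraction, it keeps the risk of \emph{every} controller at most $\rho$. On the plant, it permits risk at least $1-\rho$. So not every Supervisor that is sound on the abstraction transfers. On the other hand, $V_H(x_0)\le\rho/2$, and $\Gamma\to0$ as $\eta\to0$ with $\rho$ fixed. For small $\eta$, the Budget-based Supervisor, built on the same abstraction, therefore guarantees risk at most $\rho$ on the plant.

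\section{Conclusion and Future Work}\label{sec:conclusion}
For time-invariant plants with a bounded safe set and Gaussian or log-Lipschitz transitions, we showed that the resolution needed for sandboxing does not depend on the horizon or the tolerance. In the Gaussian case, we determined the worst-case relative error up to logarithmic factors. The result does not remove the curse of dimensionality. Our constants are also too large to certify the experiments of \cite{ZZC19} directly, for which Corollary~\ref{cor:robust} is the more practical route. It would be useful to 1) obtain small explicit constants, 2) reduce $R^d$ for structured systems such as sparse networks, and 3) treat degenerate noise and time-varying safe sets, where our proof does not apply.

\section{Appendix: Proof of Theorem \ref{thm:main}}

A \emph{level} is an order-preserving map $m$ that assigns a number $m(V)\in[0,1]$ to each function $V:\R^d\to[0,1]$. For a probability measure $P$, a function $V$ and a number $m$, the \emph{overshoot} is
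\[
o_{P,V}(m)=\min\{P(V-m)^+,\ P(m-V)^+\}.
\]
It equals the first term if $m\ge PV$, and the second if $m\le PV$. The first lemma says that errors dominated by overshoots do not accumulate.

\begin{lemma}\label{lem:transfer}
Let $V_0\le\dots\le V_H$ take values in $[0,1]$ and equal $1$ on $\A^c$, with $V_0=0$ on $\A$. Fix a strategy $\pi$ and bounded adapted variables $a_t\ge0$ that vanish when $x(t)\notin\A$. Let $P_t$ be the conditional law of $x(t+1)$ given $\mathcal F_t$. With $n=H-t$, put
\[
e_t=P_tV_{n-1}-V_n(x(t))-a_t.
\]
Let $(m_k)$ be finitely many levels, with weights $\omega_k\ge0$ of total at most $\Gamma$. Suppose that, whenever $t<H$ and $x(t)\in\A$, there is a set $K$ of indices, which may depend on $t$ and on the outcome, such that
\begin{equation}\label{eq:cover}
\sum_{k\in K}\omega_k\le1,\qquad |e_t|\le\frac12\sum_{k\in K}\omega_k\,o_{P_t,V_{n-1}}\big(m_k(V_{n-1})\big).
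\end{equation}
Then $e^{-\Gamma}\lambda\le p_H^\pi\le e^{\Gamma}\lambda$, where $\lambda=V_H(x_0)+\E\sum_{t<H}a_t$.
\end{lemma}

\begin{proof}
Define
\[
W_n(s)=\sum_k\omega_k\,1\{m_k(V_n)>s\},\qquad F_n^{\pm}(v)=\int_0^ve^{\pm W_n(s)}\,ds .
\]
Levels preserve order, so $W_{n-1}\le W_n\le\Gamma$. Hence, on $[0,1]$,
\begin{equation}\label{eq:order}
e^{-\Gamma}v\le F_n^-(v)\le F_{n-1}^-(v)\le v\le F_{n-1}^+(v)\le F_n^+(v)\le e^{\Gamma}v .
\end{equation}
Fix $t$ and an outcome with $x(t)\in\A$. Write $q=V_n(x(t))$, $W=W_{n-1}$ and $\mu_k=m_k(V_{n-1})$. Put $h_k(v)=(v-\mu_k)^+$ if $\mu_k>q$, and $h_k(v)=(\mu_k-v)^+$ otherwise.

Let $y(s)\in[0,1]$ be the total weight of the indices $k\in K$ with $\min\{s,q\}<\mu_k\le\max\{s,q\}$. Then $W(s)\le W(q)-y(s)$ for $s\ge q$, and $W(s)\ge W(q)+y(s)$ for $s\le q$. The integral of $y$ over the interval between $q$ and $v$ is $\sum_{k\in K}\omega_kh_k(v)$. Using $e^{-y}\le1-y/2$ and $e^{y}\ge1+y/2$, we obtain, for all $v\in[0,1]$,
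\begin{align*}
F_{n-1}^+(v)&\le F_{n-1}^+(q)+e^{W(q)}\Big(v-q-\frac12\sum_{k\in K}\omega_kh_k(v)\Big),\\
F_{n-1}^-(v)&\ge F_{n-1}^-(q)+e^{-W(q)}\Big(v-q+\frac12\sum_{k\in K}\omega_kh_k(v)\Big).
\end{align*}
Substitute $v=V_{n-1}(\cdot)$ and integrate against $P_t$. The integral of $v-q$ is $a_t+e_t$. The integral of $h_k(v)$ is at least the overshoot at $\mu_k$. By \eqref{eq:cover}, the first bracket integrates to at most $a_t$, and the second to at least $a_t$. With \eqref{eq:order}, the variables $Y_t^{\pm}=F_{H-t}^{\pm}(V_{H-t}(x(t)))$ therefore satisfy
\[
\E[Y_{t+1}^+\,|\,\mathcal F_t]\le Y_t^++e^{\Gamma}a_t,\qquad \E[Y_{t+1}^-\,|\,\mathcal F_t]\ge Y_t^-+e^{-\Gamma}a_t .
\]
These inequalities also hold when $x(t)\notin\A$, by \eqref{eq:order} at $v=1$. Sum them over $t$. Since $p_H^\pi=\E V_0(x(H))$, a last use of \eqref{eq:order} gives
\[
e^{-\Gamma}\lambda\le\E Y_H^-\le p_H^\pi\le\E Y_H^+\le e^{\Gamma}\lambda.\qedhere
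\]
\end{proof}

The second lemma constructs the levels for Gaussian noise. A shift of the mean changes the likelihood of a noise value of size $r$ by a relative amount of order $\eta r$, so large noise values need heavy levels. The point is that only $O_d((R/r)^d)$ levels are needed at scale $r$.

\begin{lemma}\label{lem:gauss}
Let $B\subset\R^d$ be a cube of side $R\ge3$, and let $\eta R\le c_d$. There are finitely many levels $m_k$, with weights $\omega_k\ge0$ of total at most $C_d\eta\Lambda$, with the following property. For each $z\in B$ there is a set $K$ with $\sum_{k\in K}\omega_k\le1$ such that
\[
|P'V-PV|\le\frac12\sum_{k\in K}\omega_k\,o_{P,V}(m_k(V))
\]
whenever $P=\mathcal N(z,I)$, $P'=\mathcal N(z+h,I)$ with $|h|\le\eta$, and $V:\R^d\to[0,1]$ equals $1$ outside $B$.
\end{lemma}

\begin{proof}
\emph{Step 1: the levels.} Let $r_j=7\sqrt d\,(1.1)^j$ for $j\ge0$, and let $J$ be the least index with $r_J>\sqrt d\,R$. Then $r_J\le7\sqrt d\,R$, and we take $c_d$ small enough that $\eta r_J\le1$. For each $j\le J$, choose a set $Z_j\subset B$ of $O_d((R/r_j)^d)$ points such that every point of $B$ is within $r_j/10$ of $Z_j$.

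For $\zeta\in Z_j$ and $r=r_j$, let $B_{\rm in}$ and $B_{\rm out}$ be the balls centered at $\zeta$ with radii $0.1r$ and $1.2r$. Define $m_{j,\zeta}^+(V)$ as the solution $m$ of
\begin{equation}\label{eq:level}
e^{-0.4r^2}\int_{B_{\rm out}}(V-m)^+\,dy=\int_{B_{\rm in}}(m-V)^+\,dy .
\end{equation}
The left side minus the right side is continuous and strictly decreasing in $m$, and nondecreasing in $V$. It is nonnegative at $m=0$ and nonpositive at $m=1$. So $m_{j,\zeta}^+$ is a well-defined level, and so is $m_{j,\zeta}^-(V)=1-m_{j,\zeta}^+(1-V)$. For $\zeta\in Z_0$, we also use the level $m_\zeta^0(V)$, the Lebesgue average of $V$ over $B_{\rm out}$.

Now fix $z$. For each $j\le J$, select $\zeta_j\in Z_j$ within $r_j/10$ of $z$, and let $K$ index the levels $m_{j,\zeta_j}^{\pm}$ and $m_{\zeta_0}^0$. Given $V$, denote their values by $m_j^{\pm}$ and $m^0$. Write $o=o_{P,V}$ and
\[
q=PV,\qquad g=V-q,\qquad D=Pg^+=Pg^-,\qquad s_j=o(m_j^+)+o(m_j^-).
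\]
Let $S_*=\{y:|y-z|<r_0\}$. For all $j\ge0$, let $S_j=\{y:r_j\le|y-z|<r_{j+1}\}$ and $D_j=P(|g|1_{S_j})$.

\emph{Step 2: one shell.} We claim that, for $j\le J$,
\begin{equation}\label{eq:shell}
D_j\le2s_j+2e^{-0.4r_j^2}D .
\end{equation}
Put $r=r_j$, $m=m_j^+$ and $\kappa=(2\pi)^{-d/2}$, and take the balls centered at $\zeta_j$. Then $S_j\subset B_{\rm out}$. The density of $P$ is at most $\kappa e^{-0.5r^2}$ on $S_j$. It is at least $\kappa e^{-0.02r^2}$ on $B_{\rm in}$, and at least $\kappa e^{-0.845r^2}$ on $B_{\rm out}$.

If $m\le q$, then $g^+\le(V-m)^+$, and \eqref{eq:level} gives
\begin{align*}
P(g^+1_{S_j})&\le\kappa e^{-0.5r^2}\int_{B_{\rm out}}(V-m)^+\,dy
=\kappa e^{-0.1r^2}\int_{B_{\rm in}}(m-V)^+\,dy\\
&\le P(m-V)^+=o(m).
\end{align*}
If $m>q$, then $P(g^+1_{S_j})\le o(m)+(m-q)P(S_j)$. Integrating the inequality $m-q\le(m-V)^++g^+$ over $B_{\rm in}$ and using \eqref{eq:level}, we get
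\[
(m-q)\vol(B_{\rm in})\le\kappa^{-1}\big(e^{0.445r^2}o(m)+e^{0.02r^2}D\big).
\]
Since $r^2\ge49d$, we have $\vol(S_j)\le11^d\vol(B_{\rm in})\le e^{0.05r^2}\vol(B_{\rm in})$. Thus $P(S_j)\le\kappa e^{-0.45r^2}\vol(B_{\rm in})$, and so $(m-q)P(S_j)\le o(m)+e^{-0.4r^2}D$.

In both cases, $P(g^+1_{S_j})\le2o(m_j^+)+e^{-0.4r^2}D$. This argument did not use that $V=1$ outside $B$, so it also applies to $1-V$. That bounds $P(g^-1_{S_j})$ in terms of $o(m_j^-)$ and proves \eqref{eq:shell}.

\emph{Step 3: the far shells.} For $j\ge J$, the shell $S_j$ misses $B$, so $D_j=(1-q)P(S_j)$. Scaling about $z$ gives $P(S_{j+1})\le1.1^de^{-0.105r_j^2}P(S_j)$. As $\eta\le1$ and $r_j\ge7\sqrt d$, we have $1.1^{d+1}e^{0.2\eta r_j-0.105r_j^2}\le1/2$. So from $j=J$ on, both $D_j$ and $r_je^{2\eta r_j}D_j$ at least halve at each step. Hence
\begin{equation}\label{eq:tail}
\sum_{j\ge0}D_j\le2\sum_{j\le J}D_j,\qquad \sum_{j\ge0}r_je^{2\eta r_j}D_j\le2e^2\sum_{j\le J}r_jD_j .
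\end{equation}

\emph{Step 4: the center.} For $j=0$, the ball $B_{\rm out}$ contains $S_*$. If $m^0\ge q$, then
\[
P(g^-1_{S_*})\le\kappa\int_{B_{\rm out}}(m^0-V)^+\,dy=\kappa\int_{B_{\rm out}}(V-m^0)^+\,dy\le e^{r_0^2}o(m^0).
\]
If $m^0<q$, the same bound holds for $P(g^+1_{S_*})$. Since $D=Pg^+=Pg^-$, either case gives $D\le e^{r_0^2}o(m^0)+\sum_{j\ge0}D_j$. Insert \eqref{eq:tail} and \eqref{eq:shell}, and note that $\sum_jr_je^{-0.4r_j^2}\le1/8$. The terms containing $D$ on the right total at most $D/2$, so
\begin{equation}\label{eq:D}
D\le2e^{r_0^2}o(m^0)+8\sum_{j\le J}s_j .
\end{equation}

\emph{Step 5: the shift.} We have $P'V-PV=P[(e^{\theta}-1)g]$, where $\theta(y)=h\cdot(y-z)-|h|^2/2$. Here $|\theta|\le2\eta r_j$ on $S_j$, and $|\theta|\le2\eta r_0$ on $S_*$. Using $|e^\theta-1|\le|\theta|e^{|\theta|}$ and \eqref{eq:tail}, and then \eqref{eq:shell} and \eqref{eq:D}, we find
\[
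|P'V-PV|\le4e^2\eta\Big(r_0D+\sum_{j\le J}r_jD_j\Big)\le C\eta\Big(o(m^0)+\sum_{j\le J}r_js_j\Big),
\]
where $C$ depends only on $d$.

Give each $m_\zeta^0$ the weight $2C\eta$, and each $m_{j,\zeta}^{\pm}$ the weight $2C\eta r_j$. This gives the required inequality. The weight of $K$ is $O_d(\eta r_J)=O_d(\eta R)$, which is at most $1$ if $c_d$ is small enough. The total weight is $O_d\big(\eta R^d\sum_{j\le J}r_j^{1-d}\big)$. The sum is bounded for $d\ge2$, and equals $J+1=O(\log R)$ for $d=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:transfer} to the value functions \eqref{eq:dp} and the charges $a_t$, using \eqref{eq:mono}. When $x(t)\in\A$, we have $e_t=PV-P'V$, where $V=V_{H-t-1}$, $P=T(\cdot\,|\,x(t),u(t))$, and $P'$ is the nominal law at the representatives of $x(t)$ and $u(t)$.

In case (G), rescale so that $\sigma=1$. Lemma~\ref{lem:gauss} with $z=f(x(t),u(t))$ then gives \eqref{eq:cover}.

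In case (L), let $\nu_1,\dots,\nu_M$ be the laws $T(\cdot\,|\,\xi)$ at the centers $\xi$ of the $M$ balls. Use the levels $m_k(V)=\nu_kV$, each with weight $60L\delta\le1$. Since $V$ is constant on $\A^c$, we may treat $\A^c$ as one point. Then $|P-P'|\le(e^{L\delta}-1)P\le2L\delta\,P$ as measures, and $e^{-1}\nu_k\le P\le e\,\nu_k$ for some $k$. With $m=\nu_kV$, the integrals $\nu_k(V-m)^+$ and $\nu_k(m-V)^+$ are equal, so $\nu_k|V-m|\le2e\,o_{P,V}(m)$. Hence
\[
|e_t|=|(P-P')(V-m)|\le2eL\delta\,\nu_k|V-m|\le4e^2L\delta\,o_{P,V}(m).
\]
As $4e^2<30$, this is \eqref{eq:cover} with $K=\{k\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The modified recursion preserves order, so $\bar V_n$ is nondecreasing in $n$. Define $e_t$ as in Lemma~\ref{lem:transfer}, with the modified tables and charges. Telescoping gives $p_H^\pi=\bar\lambda_H^\pi+\E\sum_{t<H}e_t$. The true mean is among those over which we maximize, so $e_t\le0$ and $p_H^\pi\le\bar\lambda_H^\pi$. The maximum is attained at a mean within $2\eta\sigma$ of the true one. Lemma~\ref{lem:gauss} with $2\eta$ in place of $\eta$, followed by Lemma~\ref{lem:transfer}, gives the second inequality.
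\end{proof}

\end{document}
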